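\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sech}{sech}
\newcommand{\e}{\mathbf{e}}

\title{The Sharp Gathering Threshold for Bearing-Only Cyclic Pursuit under a Constant Broadcast Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We study $n$ unit-speed agents in planar bearing-only cyclic pursuit (the ``bugs'' model), some of which add a broadcast velocity $U_c$ to their motion. Segall and Bruckstein proved that the agents gather in finite time when $\|U_c\|<1/(2n^2)$. We show that for a constant signal the exact condition for guaranteed gathering is $\|U_c\|<2$, for every $n\ge2$, even if the set of agents detecting the signal changes arbitrarily. If this set changes only through captures, then for each fixed $\|U_c\|<2$ the gathering time is $O(n)$ times the initial perimeter, which is the optimal order in $n$. If the set may switch freely and $U_c\neq0$, the time can be exponential in $n$. Finally, if both the signal and the detecting set may vary freely, the threshold drops to order $1/n$.
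\end{abstract}

\section*{Symbols and Abbreviations}
$n$ - number of agents, $n\ge2$\\
$p_i=(x_i,y_i)$ - position of agent $i$; the $x$ axis points along a constant $U_c$\\
$d_i$ - length $\|p_{i+1}-p_i\|$ of link $i$\\
$u_i=(u_i^x,u_i^y)$ - unit heading of agent $i$\\
$b_i$ - detection flag, $1$ for a \emph{leader} and $0$ for a \emph{follower}\\
$\mu$ - magnitude of $U_c$, or a bound on it when $U_c$ varies\\
$L$ - perimeter, $\sum_i d_i$\\
$W$, $H$ - extents $\max_i x_i-\min_i x_i$ and $\max_i y_i-\min_i y_i$\\
$L_0$, $W_0$, $H_0$ - values at time $0$, with $L_0>0$\\
$T_m$ - gathering time, the first time at which $L=0$, possibly $\infty$\\
$C$, $c$ - positive absolute constants, which may change between occurrences

\section{Introduction}
We ask how strong a broadcast velocity signal can be before it breaks up a group of agents in cyclic pursuit. The model is that of \cite{SB}. Agent $i$ senses only the direction to agent $i+1$, with indices modulo $n$. Once $d_i=0$, the two agents stay merged and share one flag. We keep all $n$ labels after captures, so that for $t<T_m$
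\begin{equation}\label{model}
\dot p_i=u_i+b_iU_c,\qquad
u_i=\begin{cases}(p_{i+1}-p_i)/d_i&\text{if } d_i>0,\\ u_{i+1}&\text{if } d_i=0.\end{cases}
\end{equation}
Velocities are bounded, the headings are smooth functions of the positions between captures, and there are at most $n-1$ capture times. Hence the motion is well defined up to $T_m$. Differential relations are understood almost everywhere.

We consider two types of detection.
\begin{enumerate}
\item \emph{Fixed detection}, as in \cite{SB}. Flags change only at captures. A merged group is a leader exactly when one of its members was.
\item \emph{Switching detection}. The flags are arbitrary measurable functions of time with values in $\{0,1\}$, equal on merged agents. This includes fixed detection.
\end{enumerate}
Under fixed detection with at least one leader, the gathered swarm travels with velocity $U_c$. A condition for gathering is therefore a limit on the speed at which the swarm can be guided. Our upper bounds hold for every choice of leaders, so they also hold for randomly chosen ones.

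\subsection{Literature survey and our contribution}
\subsubsection{Pursuit without external input}
Finite-time gathering of autonomous bugs is classical \cite{BCE,Rich}. Richardson's argument \cite{Rich} bounds the decay rate of the perimeter by the Cauchy--Schwarz inequality and gives $T_m\le 2nL_0$. We use this device several times. Gekhtman \cite{Gek} obtains $T_m\le L_0/\min\{1,n(1-\cos(2\pi/n))\}$, which the regular polygon attains for large $n$. Our concern is the case $U_c\ne0$.

Mukherjee and Kumar \cite{MK} treat scalar pursuit with unequal speeds by following the extent of the swarm. Karimian and Tron \cite{KT} study bearing-only consensus and formation control, including on directed cycles. Their formation potential is a sum of link lengths and linear terms, as is our function (\ref{V}). Contraction of the extent is also a standard tool for linear consensus with varying weights \cite{Mor}. We need a version of it for the weights $1/d_i$, which have no a priori upper or lower bound.

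\subsubsection{Pursuit with broadcast control}
The closest work is that of Segall and Bruckstein, who prove in \cite[Theorem 3.2]{SB} that
\begin{equation}\label{old}
T_m\le\frac{2nL_0}{1-2n^2\mu}\qquad\text{if }\ \mu=\|U_c\|<\frac1{2n^2}.
\end{equation}
They point out that the condition is conservative, and their simulations show gathering for $\mu$ as large as $1$ with only some of the agents leading. Their later papers treat deviated linear pursuit \cite{SB2} and survey broadcast guidance \cite{SB3}. We know of no improvement of (\ref{old}).

The proof of (\ref{old}) needs the perimeter to decrease, which can fail for stronger signals. We use instead that a constant signal has no component across its own direction. We show that the total distance travelled across the signal is finite, and that this distance is the only obstacle to shrinking along the signal at rate $2-\mu$. An exact identity for a single link then yields a time bound linear in $n$ under fixed detection.

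\subsection{Paper outline and main results}
\begin{itemize}
\item Section \ref{const} treats a constant signal. Theorem \ref{main} shows that gathering is guaranteed exactly when $\mu<2$, under either type of detection. Under fixed detection it gives $T_m\le CnL_0/(2-\mu)^{5/2}$.
\item Section \ref{vary} treats the cost of time variation. For a constant signal with $0<\mu<2$ and large even $n$, switching detection can delay gathering for a time $e^{c\mu n}L_0$. If the signal may vary as well, the threshold lies between $4/n$ and $\pi^2/n$.
\item Section \ref{examples} gives exactly solvable examples, which bound the worst-case gathering time from below.
\end{itemize}

\section{Non-linear cyclic pursuit with a constant signal}\label{const}
\subsection{``Bugs'' model}
For a cyclic list of vectors $w=(w_1,\dots,w_n)$ put $\ell(w)=\sum_i\|w_{i+1}-w_i\|$. By Cauchy--Schwarz,
\begin{equation}\label{CS}
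\sum_i\|w_{i+1}-w_i\|^2\ge \ell(w)^2/n .
\end{equation}
The next lemma collects consequences of classical facts about closed curves. It is proved in Appendix \ref{appA}.

\begin{lem}\label{basic}
Suppose that the agents have not gathered.
\begin{enumerate}[label=(\alph*)]
\item If $\|w_i-u_i\|\le r$ for all $i$, then $\ell(w)\ge4(1-r)$. In particular $\ell(u)\ge4$.
\item If all flags are equal from now on, the remaining time to gathering is at most $nL/8$. It is also at most $nR$ if the agents now lie in a disc of radius $R$.
\end{enumerate}
\end{lem}

\subsection{``Bugs'' model with external input}
Let $U_c=\mu\e$ be constant, where $\e=(1,0)$, and put $\rho=\mu/2$. For the rest of this section we use the frame moving with velocity $U_c/2$. In this frame
\begin{equation}\label{frame}
v_i:=\dot p_i=u_i+\sigma_i\rho\,\e,\qquad \sigma_i=2b_i-1\in\{-1,1\}.
\end{equation}
Note that $\dot y_i=u_i^y$ and $d_i\dot y_i=y_{i+1}-y_i$, and that $\|v_i\|\le2$ when $\mu\le2$. We shall often use the following fact: at almost every time, the maximum of finitely many Lipschitz functions has the same derivative as any of the functions attaining it.

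\subsubsection{Single link behaviour}
\begin{lem}\label{link}
Every link satisfies
\begin{equation}\label{linkid}
\dot d_i=\mu(b_{i+1}-b_i)\,\dot x_{i+1}-\tfrac12\|v_{i+1}-v_i\|^2 .
\end{equation}
In particular, a link does not lengthen while its ends have equal flags.
\end{lem}
\begin{proof}
Both sides vanish for a merged link. Otherwise put $q=v_{i+1}-\sigma_i\rho\e$, so that $v_{i+1}-v_i=q-u_i$. Then
\[
\dot d_i=\langle u_i,q-u_i\rangle=\tfrac12(\|q\|^2-1)-\tfrac12\|q-u_i\|^2 .
\]
Since $1=\|v_{i+1}-\sigma_{i+1}\rho\e\|^2$, we have $\|q\|^2-1=2\rho(\sigma_{i+1}-\sigma_i)\dot x_{i+1}$. This gives (\ref{linkid}).
\end{proof}

\subsubsection{Motion across the signal}
Put $S=\sum_i|y_{i+1}-y_i|$ and $K_n=32^n\,n\cdot n!$.

\begin{lem}\label{across}
Let $\mu\le2$ and allow switching detection.
\begin{enumerate}[label=(\alph*)]
\item The functions $\max_i y_i$, $-\min_i y_i$ and $S$ are non-increasing, and
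\begin{equation}\label{flux}
\frac{d}{dt}|y_{i+1}-y_i|\le|\dot y_{i+1}|-|\dot y_i| .
\end{equation}
\item $\displaystyle\int_0^{T_m}\sum_i|\dot y_i|\,dt\le \tfrac14K_nH_0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a): Every heading points at another agent. So a highest agent has $\dot y_i\le0$ and a lowest one has $\dot y_i\ge0$. If $y_{i+1}\ne y_i$, then $\dot y_i$ has the sign of $y_{i+1}-y_i$, which gives (\ref{flux}). On the set where $y_{i+1}=y_i$, both sides of (\ref{flux}) vanish almost everywhere. Summing (\ref{flux}) over $i$ gives $\dot S\le0$.

(b): Fix $s<T_m$. Let link $j$ be a longest link at time $s$, and put $\lambda=d_j(s)$, $h=H(s)$ and $I=[s,s+\lambda/8]$. Since $|\dot d_i|\le4$, on $I$ we have $d_j\ge\lambda/2$ and $d_i\le2\lambda$ for all $i$. Thus $I\subset[0,T_m)$ and $\int_I|\dot y_j|\le h/4$. Summing (\ref{flux}) along the chain from $i$ forward to $j$ gives
\[
\int_I|\dot y_i|\le\int_I|\dot y_j|+S(s)\le h/4+nh ,
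\]
and therefore
\begin{equation}\label{epoch}
\int_I\sum_i|\dot y_i|\le2n^2h .
\end{equation}

Next we show that $H$ contracts by a fixed factor over $I$. Reflecting $y$ if necessary, assume that $y_j(s)$ is in the lower half of the range. For $0\le t\le\lambda/8$ put
\[
z_i(t)=\max_l y_l(s)-y_i(s+t)\ge0,\qquad \phi_k(t)=\frac h4\,\frac1{k!}\Big(\frac t{4\lambda}\Big)^k .
\]
We claim that $z_{j-k}\ge\phi_k$ for $0\le k<n$. For $k=0$ this holds because $z_j\ge h/2-h/4$. Assume it for $k-1$ and let $i=j-k$. Note that $\phi_k\le\phi_{k-1}/2$. Whenever $z_i<\phi_k$, we have $z_{i+1}>z_i$, so $d_i>0$ and
\[
\dot z_i=\frac{z_{i+1}-z_i}{d_i}\ge\frac{\phi_{k-1}-\phi_k}{2\lambda}\ge\frac{\phi_{k-1}}{4\lambda}=\dot\phi_k .
\]
Since $z_i(0)\ge0=\phi_k(0)$, the claim follows. As $\min_i y_i$ does not decrease, we obtain
\[
H(s+\lambda/8)\le(1-\delta)h,\qquad \delta^{-1}=4\cdot32^{n-1}(n-1)! .
\]

Now let $s_0=0$ and $s_{k+1}=s_k+\frac18\max_i d_i(s_k)$. If the $s_k$ have a finite limit, all $d_i$ vanish there. So in every case the intervals $[s_k,s_{k+1}]$ cover $[0,T_m)$. Summing (\ref{epoch}) over them gives at most $2n^2H_0/\delta=K_nH_0/4$.
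\end{proof}

\subsubsection{Coexistence of leaders and followers}
Under fixed detection each flag changes at most once, from $0$ to $1$. The next lemma uses this to bound the time during which both kinds of agents are present.

The idea is as follows. By (\ref{frame}), leader and follower velocities lie on two unit circles, which meet at $(0,\pm\kappa)$, where $\kappa=\sqrt{1-\rho^2}$. Identity (\ref{linkid}) forces a follower chased by a leader to have velocity near these points most of the time. Inequality (\ref{flux}) passes this on to all agents. But the highest agent cannot keep descending at speed $\kappa$.

\begin{lem}\label{mixed}
Let $\frac12\le\mu<2$, and assume fixed detection with at least one leader and one follower at time $0$. Let $T_1$ be the supremum of the times $t<T_m$ at which a follower is present. Then $T_1\le CnL_0/\kappa^5$, and at time $T_1$ the agents lie in a disc of radius $CL_0/\kappa^3$.
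\end{lem}
\begin{proof}
Rescale space and time so that $L_0=1$, and take $p_1(0)$ as the origin. Then $|x_i(0)|\le\frac12$. By Lemma \ref{across}(a), $H\le\frac12$ and $S\le1$ at all times.

\medskip\noindent\textbf{Step 1: the followers are confined.}
Consider any agent $f$ during the time it is a follower. Extend the labels periodically to the integers, and let $a=a(t)<f<k=k(t)$ be the nearest leaders behind and ahead of $f$. Then $a$ can only increase and $k$ can only decrease. Each link $i$ with $a<i<k-1$ has joined two followers since time $0$. By Lemma \ref{link} its length has never increased, so these links have total length at most $1$. Define
\[
A=\mu x_{a+1}+d_a+3\sum_{a<i<f}d_i,\quad
F=\mu x_k-\sum_{f\le i<k}d_i,\quad
G=x_{k-1}-\sum_{f\le i<k-1}d_i .
\]
Between captures, (\ref{linkid}) gives
\begin{equation}\label{AFG}
\dot A\le-\tfrac12\|v_{a+1}-v_a\|^2,\qquad \dot F\ge0,\qquad \dot G\ge\dot x_{k-1}.
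\end{equation}

We check the jumps at captures that leave $f$ a follower. If $a$ increases to $a'$, then $x_{a'+1}\le x_{a+1}+\sum_{a<i\le a'}d_i$. Since $\mu+1\le3$, $A$ does not jump up. If $k$ decreases to $k'$, then $k'$ belongs to a merged run of consecutive agents that contains a former leader and does not contain $f$. This run contains $k',\dots,k$, so $F$ does not change. By the triangle inequality, $G$ does not jump down.

Initially $A\le4$, $F\ge-2$ and $G\ge-\frac32$. Hence at all times
\begin{equation}\label{Abound}
\mu x_f+d_a\le A\le4,\qquad x_k\ge F/\mu\ge-4 .
\end{equation}
Suppose that $G<-5-1/\kappa$. Since $x_{k-1}\le G+1$, we get $x_k-x_{k-1}>1/\kappa$. As $H\le\frac12$, this gives $|u^y_{k-1}|<\kappa$ and $u^x_{k-1}>\rho$, so $\dot G\ge u^x_{k-1}-\rho>0$. Therefore $G$ never falls below $-5-1/\kappa$, and $x_f\ge G\ge-6/\kappa$. Together with (\ref{AFG}) and (\ref{Abound}), this shows that while $f$ is a follower
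\begin{equation}\label{conf}
|x_f|\le8/\kappa,\qquad d_a\le16/\kappa,\qquad \int\|v_{a+1}-v_a\|^2\,dt\le32/\kappa .
\end{equation}
Since $f$ was arbitrary, the first bound holds for every follower, and the second for every link from a leader to a follower.

\medskip\noindent\textbf{Step 2: every agent travels far across the signal.}
Now let $f$ be an agent that is a follower throughout $[0,T_1)$, and put $g=g(t)=a(t)+1$. Let $\xi(t)$ be the $x$ component of $v_g$, and $\eta(t)$ the absolute value of its $y$ component. Below, $I$ is any compact interval in $[0,T_1)$.

We have $\|v_g+\rho\e\|=\|v_a-\rho\e\|=1$. The number $r=\|v_g-\rho\e\|$ satisfies $r\le3$ and $r^2=1-4\rho\xi$. Hence
\[
\|v_g-v_a\|\ge|r-1|=\frac{4\rho|\xi|}{1+r}\ge\frac{|\xi|}4 .
\]
By (\ref{conf}), the function $x_{g(t)}(t)$ is bounded by $8/\kappa$ in absolute value. Its jumps add up to at most $1$, since they cross distinct links that joined two followers until the jump. Using (\ref{conf}) again, we get
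\begin{equation}\label{xi}
\int_I\xi^2\le C/\kappa,\qquad \Big|\int_I\xi\Big|\le C/\kappa .
\end{equation}

Next, $\eta^2=\kappa^2-\xi(\xi+2\rho)$ and $|\xi+2\rho|=|u_g^x+\rho|\le2$. Thus $|\eta-\kappa|\le|\eta^2-\kappa^2|/\kappa\le2|\xi|/\kappa$, and
\begin{align*}
\eta&\ge\eta^2=\kappa^2-2\rho\xi-\xi^2,\\
2\kappa\eta&=\kappa^2+\eta^2-(\eta-\kappa)^2\ge2\kappa^2-2\rho\xi-5\xi^2/\kappa^2 .
\end{align*}

Represent an arbitrary agent by a label $j$ with $f\le j<f+n$. The sum $\sum_{g\le i<j}|y_{i+1}-y_i|$ is at most $2S\le2$. It can only jump down, and by (\ref{flux}) its derivative is at most $|\dot y_j|-\eta$. Hence $\int_I|\dot y_j|\ge\int_I\eta-2$. Integrating the two bounds on $\eta$ and using (\ref{xi}), we obtain for every $j$
\begin{align}
\int_I|\dot y_j|&\ge\kappa^2|I|-C/\kappa,\label{path1}\\
\kappa\int_I|\dot y_j|&\ge\kappa^2|I|-C/\kappa^3.\label{path2}
\end{align}

\medskip\noindent\textbf{Step 3: all agents are confined.}
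By (\ref{path1}) we can choose $\tau=C/\kappa^3$ so that $\int_I|\dot y_j|\ge1$ for all $j$ whenever $|I|=\tau$. We claim that
\begin{equation}\label{allconf}
|x_j(t)|\le C/\kappa^3\qquad\text{for all $j$ and all } t<T_1 .
\end{equation}
For $t\le\tau$ this follows from $\|v_j\|\le2$. For $t>\tau$ put $s=t-\tau$, and let $E$ be the set of links joining two leaders at time $s$. These links never lengthen after time $s$, so
\[
\sum_{i\in E}d_i(t)\le\sum_{i\in E}d_i(t)\int_s^t|\dot y_i|\le\int_s^t\sum_{i\in E}d_i|\dot y_i|\le\int_s^tS\le\tau .
\]
If $j$ is a follower at time $s$, then $|x_j(t)|\le8/\kappa+2\tau$. Otherwise let $l\ge j$ be the first label such that $l+1$ is a follower at time $s$. By (\ref{conf}), $|x_l(s)|\le24/\kappa$. The links from $j$ to $l$ belong to $E$, so $|x_j(t)|\le|x_l(t)|+\tau\le24/\kappa+3\tau$. This proves (\ref{allconf}).

\medskip\noindent\textbf{Step 4: the highest agent.}
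From $\|v_j-\sigma_j\rho\e\|=1$ we get $\dot y_j^2\le\kappa^2+2\rho\sigma_j\dot x_j$, and so
\[
(\kappa-|\dot y_j|)^2\le2(\kappa^2-\kappa|\dot y_j|)+2\rho\sigma_j\dot x_j .
\]
Let $T<T_1$. Since $\sigma_j$ changes at most once, (\ref{path2}) and (\ref{allconf}) give
\[
\int_0^T(\kappa-|\dot y_j|)^2\le C/\kappa^3\qquad\text{for every } j.
\]
Apply the inequality $\kappa^2\le(\kappa-|\dot y_j|)^2+2\kappa|\dot y_j|$ to a highest agent. It gives
\[
\kappa^2\le\sum_j(\kappa-|\dot y_j|)^2-2\kappa\frac d{dt}\max_j y_j .
\]
Integrating, we find $\kappa^2T\le Cn/\kappa^3+2\kappa H_0$. Hence $T_1\le Cn/\kappa^5$. The statement about the disc follows from (\ref{allconf}), $H\le\frac12$ and continuity.
\end{proof}

\subsubsection{Gathering in finite time}
\begin{thm}\label{main}
Let $n\ge2$, let $U_c$ be constant, and put $\mu=\|U_c\|$.
\begin{enumerate}[label=(\alph*)]
\item If $\mu<2$, the agents gather from every initial configuration, even under switching detection, and
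\[
T_m\le\frac{W_0+K_nH_0}{2-\mu},\qquad K_n=32^n\,n\cdot n! .
\]
\item Under fixed detection,
\[
T_m\le\frac{(1+\mu)\,nL_0}{2(1-\mu)(2-\mu)^2}\quad\text{if }\mu<1,\qquad\quad
T_m\le\frac{C\,nL_0}{(2-\mu)^{5/2}}\quad\text{if }\mu<2 .
\]
\item Let $\mu\ge2$, and assume fixed detection with at least one leader. If some follower $f$ satisfies $x_f(0)<x_i(0)$ for all leaders $i$, the agents never gather.
\end{enumerate}
\end{thm}
\begin{proof}
(a): An agent $j$ with the largest $x$ coordinate has $u_j^x\le0$. Since $u_j$ is a unit vector, $u_j^x\le-1+|u_j^y|$, and so $\dot x_j\le\rho-1+|\dot y_j|$. In the same way, an agent $l$ with the smallest $x$ coordinate has $\dot x_l\ge1-\rho-|\dot y_l|$. Therefore, for $t<T_m$,
\[
\dot W\le-(2-\mu)+2\sum_i|\dot y_i| .
\]
Integrate, and use $W\ge0$ and Lemma \ref{across}(b).

(b): First let $\mu<1$. Define
\begin{equation}\label{V}
V=\sum_i\omega_id_i+\mu\sum_ib_i(x_{i+1}-x_i),\qquad \omega_i=1+\mu(1-b_i-b_{i+1}) .
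\end{equation}
Changing one flag $b_j$ from $0$ to $1$ changes $V$ by $\mu(x_{j+1}-x_j-d_j-d_{j-1})\le0$. Hence $V$ does not jump up at captures. Comparing with the cases of all flags $1$ and all flags $0$ also gives $(1-\mu)L\le V\le(1+\mu)L$.

The second sum in (\ref{V}) equals $\sum_i(b_i-b_{i+1})x_{i+1}$, and $\omega_i=1$ whenever $b_i\ne b_{i+1}$. So the terms with $\dot x_{i+1}$ in (\ref{linkid}) cancel in $\dot V$. By (\ref{CS}) and Lemma \ref{basic}(a) with $r=\rho$, between captures
\[
\dot V=-\frac12\sum_i\omega_i\|v_{i+1}-v_i\|^2\le-\frac{1-\mu}{2n}\,\ell(v)^2\le-\frac{2(1-\mu)(2-\mu)^2}{n} .
\]
Integration gives the first bound.

For $\mu\le\frac12$ the first bound implies the second. Let $\frac12\le\mu<2$. If all initial flags are equal, Lemma \ref{basic}(b) applies directly. Otherwise apply Lemma \ref{mixed}. Either $T_m=T_1$, or all agents are leaders after $T_1$, and Lemma \ref{basic}(b) gives $T_m-T_1\le CnL_0/\kappa^3$. Thus $T_m\le CnL_0/\kappa^5$. Since $\kappa^2\ge(2-\mu)/2$, the second bound follows.

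(c): Now $\rho\ge1$. By (\ref{frame}), leaders have $\dot x_i\ge0$ and followers have $\dot x_i\le0$. A new leader appears only at the position of an existing one, so the smallest $x$ coordinate of a leader never decreases. Hence $f$ never meets a leader.
\end{proof}

\begin{remark}
Part (c) describes a non-empty open set of initial positions for every $n\ge2$ and every choice of flags that are not all equal. So the threshold $2$ cannot be raised for any such set of leaders, and $\mu=2$ itself is not allowed.
\end{remark}

\begin{remark}
In the range $\mu<1/(2n^2)$ covered by (\ref{old}), the first bound in (b) is less than $nL_0/5$, whereas the bound in (\ref{old}) is at least $2nL_0$.
\end{remark}

\section{Non-linear cyclic pursuit with time-varying input}\label{vary}
\subsection{Switching detection}
The constant $K_n$ in Theorem \ref{main}(a) cannot be replaced by a polynomial in $n$. In particular, the assumption of fixed detection in part (b) is needed.

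\begin{thm}\label{slow}
There is an absolute constant $c>0$ with the following property. For every constant signal with $0<\mu<2$ and every even $n\ge n_0(\mu)$, there are initial positions and piecewise constant flags for which no capture occurs before time $e^{c\mu n}L_0$.
\end{thm}
\begin{proof}
We make the agents circulate along a long oval. We use the frame (\ref{frame}), and at first allow $\sigma_i(t)\in[-1,1]$. Let $\epsilon=c_1\mu$, where $c_1$ is a small absolute constant. Let $n=2m$ be so large that $m\ge4$, $\epsilon m\ge1$ and $\beta:=e^{-\epsilon m/4}\le\epsilon$. All constants in $O(\cdot)$ are absolute.

\medskip\noindent\textbf{Step 1: a reference motion.}
For $|z|\le1$ put $D(z)=\int_0^1(\cosh\epsilon s+z\sinh\epsilon s)^{-1}ds$. Then $D=1+O(\epsilon)$, its first two derivatives are bounded, and
\begin{equation}\label{D}
\int_t^{t+1}\sech\epsilon s\,ds=D(\tanh\epsilon t)\sech\epsilon t .
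\end{equation}
For $-m/2\le t<m/2$ define
\begin{gather*}
\chi(t)=\min\{1,\,2-4|t|/m\},\qquad r(t)=1+\chi(t)\big(D(\tanh\epsilon t)-1\big),\\
h(t)=(-\tanh\epsilon t,\ \sech\epsilon t),\qquad \zeta(t)=-r(t)\tanh\epsilon t,\qquad \psi(t)=\int_0^t\sech\epsilon s\,ds .
\end{gather*}
Extend $r$ with period $m$, and extend $h$, $\zeta$ and $\psi$ so that they change sign under $t\mapsto t+m$. Then $h$ is a unit vector, $\zeta$ and $\psi$ are Lipschitz, and $\psi'$ is the $y$ component of $h$. Put $\varphi(t)=-\frac12\sum_{k=0}^{m-1}\zeta(t+k)$, so that $\varphi(t+1)-\varphi(t)=\zeta(t)$. The reference position of agent $i$ is $(\varphi(t+i),\psi(t+i))$, which has period $n$ in $i$.

We need two estimates. The first is
\begin{equation}\label{reflink}
\big(\zeta(t),\ \psi(t+1)-\psi(t)\big)=r(t)h(t)+O(\beta).
\end{equation}
The $x$ components agree by definition. For $|t|\le m/4$ the $y$ components agree by (\ref{D}), and for $m/4\le|t|\le m/2$ both are $O(\beta)$. The second estimate is
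\begin{equation}\label{refvel}
\varphi'(t)=\zeta(t)+O(\epsilon).
\end{equation}
Indeed, $\varphi'(t)$ is a unit-step Riemann sum for $-\frac12\int_t^{t+m}\zeta'=\zeta(t)$. The error is at most the variation of $\zeta'$ on $[t,t+m]$. On $[-m/2,m/2]$, $\zeta$ is a function of $\tanh\epsilon t$ and $\chi(t)$ with bounded first and second derivatives. Each of these two arguments has variation $O(1)$, and its derivative has size and variation $O(\epsilon)$. So $\zeta'$ has size and variation $O(\epsilon)$, including its jumps at $\pm m/2$.

\medskip\noindent\textbf{Step 2: a solution near the reference motion.}
Prescribe $x_i(t)=\varphi(t+i)$, and let $y_i$ solve $\dot y_i=u_i^y$ with $y_i(0)=\psi(i)$. This solution exists as long as no link vanishes. Put $z_i=y_i-\psi(t+i)$.

If $z_i$ is maximal, then $y_{i+1}-y_i\le\psi(t+i+1)-\psi(t+i)$. For a given $x$ difference, $u_i^y$ is non-decreasing in the $y$ difference. So (\ref{reflink}) gives $\dot z_i\le C\beta$. The same argument applies to the minimum, and hence $|z_i|\le C\beta t\le\epsilon$ up to time $T^*=\epsilon/(C\beta)$.

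Until then $p_{i+1}-p_i=h(t+i)+O(\epsilon)$. For small $c_1$ this gives $\frac12\le d_i\le2$, so the solution exists on $[0,T^*]$. With (\ref{refvel}) it also gives $|\dot x_i-u_i^x|\le C\epsilon\le\rho$. Thus (\ref{frame}) holds with some measurable $\sigma_i(t)\in[-1,1]$.

\medskip\noindent\textbf{Step 3: binary flags.}
Partition $[0,T^*]$ into short intervals. On each one, replace $\sigma_i$ by a function with the same integral that equals first $1$ and then $-1$. The primitives converge uniformly as the mesh tends to $0$. The headings are Lipschitz functions of the positions where all $d_i\ge\frac14$, so by Gronwall's inequality the trajectories converge uniformly too. For a fine partition there is therefore no capture on $[0,T^*]$. Finally $L_0\le2n$, so
\[
T^*/L_0\ge \frac{\epsilon\,e^{\epsilon n/8}}{2Cn}\ge e^{\epsilon n/16}
\]
for large $n$.
\end{proof}

\subsection{Signals of varying direction}
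If the signal can turn, there is no longer a coordinate on which it has no effect. The threshold then depends on $n$, but its order is $1/n$ rather than $1/n^2$.

\begin{thm}\label{turn}
Allow switching detection and any measurable signal with $\|U_c(t)\|\le\mu$.
\begin{enumerate}[label=(\alph*)]
\item If $\mu<4/n$, then $T_m\le nL_0/(8-2n\mu)$.
\item If $\mu>\pi\sin(\pi/n)$, and in particular if $\mu\ge\pi^2/n$, there are initial positions, a piecewise constant signal and piecewise constant flags for which no capture ever occurs.
\end{enumerate}
\end{thm}
\begin{proof}
We use the original frame (\ref{model}).

(a): Summation by parts and (\ref{CS}) give
\[
\dot L=-\frac12\sum_i\|u_{i+1}-u_i\|^2+\sum_i\big(b_i-\tfrac12\big)\langle u_{i-1}-u_i,U_c\rangle\le-\frac{\ell(u)^2}{2n}+\frac{\mu\,\ell(u)}2 .
\]
The right side decreases in $\ell(u)$ for $\ell(u)\ge n\mu/2$. Since $\ell(u)\ge4$, we get $\dot L\le-8/n+2\mu$.

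(b): We track a rotating polygon by the extremal shift method of Krasovskii and Subbotin \cite{KS}. Write $P\in\mathbb R^{2n}$ for the stacked positions and $u(P)$ for the stacked headings. Let $P^*(t)$ be a regular $n$-gon on the unit circle, labelled counterclockwise and rotating with angular velocity $\cos(\pi/n)$. Then $\dot P^*=u(P^*)+\sin(\pi/n)P^*$.

For $Z\in\mathbb R^{2n}$, let $M(Z)$ be the minimum of $\langle Z,w\rangle$ over the inputs $w=(b_1U,\dots,b_nU)$ with $\|U\|=\mu$. Take $U$ uniformly distributed on its circle, and let $b_i=1$ exactly when $\langle U,p_i^*\rangle>0$. The mean input is $(\mu/\pi)P^*$, so $M(Z)\le(\mu/\pi)\langle Z,P^*\rangle$. Using a single leader gives $M(Z)\le-\mu\|Z\|/\sqrt n$. Combine these bounds with weights $\theta=\pi\sin(\pi/n)/\mu<1$ and $1-\theta$:
\[
M(Z)\le\sin(\pi/n)\langle Z,P^*\rangle-\gamma\|Z\|,\qquad \gamma=(1-\theta)\mu/\sqrt n>0 .
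\]

Now let $Z=P-P^*$ and $Z(0)=0$. Choose $r>0$ so small that, for $\|Z\|\le2r$, the link lengths are bounded away from $0$ and $\|u(P)-u(P^*)\|\le\gamma/2$. At each multiple $t$ of a step $\Delta$, choose an input attaining $M(Z(t))$ and hold it for one step.

Suppose that $\|Z(t)\|\le r$. The right derivative of $\|Z\|^2$ at $t$ is at most $-\gamma\|Z(t)\|$. For small $\Delta$ we have $\|Z\|\le2r$ throughout the step. There the second derivative of $\|Z\|^2$ is at most some $2\Lambda$, independent of $t$ and $\Delta$. Hence
\[
\|Z(t+\Delta)\|^2\le\|Z(t)\|^2-\gamma\Delta\|Z(t)\|+\Lambda\Delta^2 .
\]
The right side is convex in $\|Z(t)\|\in[0,r]$, and for small $\Delta$ it is at most $r^2$ at both endpoints. By induction $\|Z\|\le2r$ for all time, so no link vanishes.
\end{proof}

\section{Illustration by exact solutions}\label{examples}
Both examples use a constant signal and fixed detection.

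\paragraph{Example 1: two groups.} Place followers $1,\dots,k$ at the origin and leaders $k+1,\dots,n$ at $W_0\e$, where $1\le k<n$. The gap changes at rate $\mu-2$. For $\mu<2$ we get
\[
T_m=\frac{W_0}{2-\mu}=\frac{L_0}{2(2-\mu)},
\]
which is equality in Theorem \ref{main}(a). So for fixed $n$, the worst-case value of $T_m/L_0$ has exact order $1/(2-\mu)$ as $\mu\uparrow2$.

\paragraph{Example 2: regular polygon.} Let all agents be leaders and start at the vertices of a regular $n$-gon. This is the classical bugs problem in a moving frame. The polygon stays regular, and
\[
T_m=\frac{L_0}{2n\sin^2(\pi/n)}\ge\frac{nL_0}{2\pi^2}.
\]
So for fixed $\mu<2$, the order $n$ in Theorem \ref{main}(b) is exact.

\begin{remark}
Under fixed detection with $\mu<2$, the worst-case value of $T_m/L_0$ thus lies between $c\,\big(n+(2-\mu)^{-1}\big)$ and $Cn(2-\mu)^{-5/2}$. We have not determined its order when $n\to\infty$ and $\mu\uparrow2$ together. We also leave open the exact growth in $n$ under switching detection, and the best constant in the threshold of Theorem \ref{turn}.
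\end{remark}

\appendix
\section{Proof of Lemma \ref{basic}}\label{appA}
(a): It is classical that a closed curve of length $\ell$ lies in a disc of radius $\ell/4$; see \cite{CK}. Indeed, take two points that split the curve into halves of equal length. The distances from any point of the curve to these two points add up to at most $\ell/2$, so their midpoint serves as the centre. Let $o$ be such a centre for the polygon with vertices $w_i$. Since $\sum_id_iu_i=0$,
\[
L=\sum_id_i\langle u_i,u_i-o\rangle\le L\,\big(r+\ell(w)/4\big).
\]
Dividing by $L>0$ proves (a).

(b): With equal flags, (\ref{CS}) and (a) give
\[
\dot L=-\frac12\sum_i\|u_{i+1}-u_i\|^2\le-\frac{\ell(u)^2}{2n}\le-\frac8n .
\]
This proves the first bound.

For the second, count time from now and use the frame in which $\dot p_i=u_i$. Let $o$ be the centre of the given disc. An agent farthest from $o$ heads for a point that is no farther from $o$, so the agents stay in the disc. Summation by parts gives a polygonal form of the inequality between length and total curvature due to F\'ary and Chakerian \cite{Cha}:
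\[
L=\sum_i\langle u_{i-1}-u_i,\,p_i-o\rangle\le R\,\ell(u).
\]
Hence $\dot L\le-L^2/(2nR^2)$, and so $L(t)\le2nR^2/t$. At time $nR/2$ we have $L\le4R$. By the first bound, the agents gather within a further time $nR/2$. \qed

\begin{thebibliography}{99}
\bibitem{BCE} A.~M. Bruckstein, N.~Cohen and A.~Efrat. Ants, crickets and frogs in cyclic pursuit. Technical Report CIS-9105, Technion, 1991.
\bibitem{Cha} G.~D. Chakerian. On some geometric inequalities. \emph{Proc. Amer. Math. Soc.}, 15:886--888, 1964.
\bibitem{CK} G.~D. Chakerian and M.~S. Klamkin. Minimal covers for closed curves. \emph{Math. Mag.}, 46:55--61, 1973.
\bibitem{Gek} D.~Gekhtman. Cyclic pursuit on compact manifolds. arXiv:1602.03259, 2016.
\bibitem{KT} A.~Karimian and R.~Tron. Bearing-only consensus and formation control under directed topologies. arXiv:1910.00183, 2019.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
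\bibitem{Mor} L.~Moreau. Stability of continuous-time distributed consensus algorithms. In \emph{Proc. 43rd IEEE Conference on Decision and Control}, 2004.
\bibitem{MK} D.~Mukherjee and S.~R. Kumar. Finite-time heterogeneous cyclic pursuit with application to target interception. arXiv:1811.10827, 2018.
\bibitem{Rich} T.~Richardson. Non-mutual captures in cyclic pursuit. \emph{Ann. Math. Artif. Intell.}, 31:127--146, 2001.
\bibitem{SB} I.~Segall and A.~M. Bruckstein. Guidance of agents in cyclic pursuit. arXiv:2007.00949, 2020.
\bibitem{SB2} I.~Segall and A.~M. Bruckstein. Broadcast guidance of agents in deviated linear cyclic pursuit. arXiv:2011.00609, 2020.
\bibitem{SB3} I.~Segall and A.~M. Bruckstein. Broadcast guidance of multi-agent systems. \emph{Int. J. Computers Communications \& Control}, 17(1), article 4678, 2022.
\end{thebibliography}

\end{document}
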